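\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Rey}{\mathrm{Re}}
\newcommand{\Pra}{\mathrm{Pr}}
\newcommand{\Gra}{\mathrm{Gr}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\n}{\mathbf{n}}

\title{A Green identity approach to the shape optimization\\ of the planar Boussinesq system with small data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main result of Ceretani, Hu, Mu, and Rautenberg on the optimal bottom of a two dimensional container filled with a stationary Boussinesq fluid. For small data, we first show that an optimal bottom exists among uniformly Lipschitz graphs that keep a fixed distance from the lid. For $C^2$ bottoms, $C^2$ perturbations vanishing near the corners, and an $H^2$ boundary temperature, we then compute the Gateaux derivative of the cost, correcting the formula originally stated. This yields the first-order condition for minimizers in a class of smooth bottoms. The derivative comes from Green's identity between two overlapping domains, and the state only needs to be continuous with respect to the shape. No Piola transform, material derivative, rate of convergence, or regularity bootstrap is used.
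\end{abstract}

\noindent\textbf{Key words.} Shape optimization, Boussinesq equations, Green's identity, averaged adjoint, optimality condition.

\noindent\textbf{AMS subject classifications.} 49Q10, 49Q12, 49K20, 76D05.

\section{Introduction}

Consider a two dimensional container that is filled with an incompressible fluid and heated from below. Buoyancy moves the fluid, the motion transports heat, and the steady regime is described by the Boussinesq equations. Ceretani, Hu, Mu, and Rautenberg \cite{CHMR} asked how the bottom should be shaped in order to minimize the variance of the temperature. Their main result holds for small data and has two parts. First, an optimal bottom exists among uniformly Lipschitz graphs that keep a fixed distance from the lid \cite[Thm.~3.3]{CHMR}. Second, for smoother bottoms and boundary temperatures, the Gateaux derivative of the cost is a boundary integral, so that minimizers in the smooth class satisfy a variational inequality \cite[Thms.~5.2 and 5.3]{CHMR}.

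Our goal is a short proof of both parts, under hypotheses implied by those of \cite{CHMR}; see Theorems \ref{thm:exist}, \ref{thm:der}, and \ref{thm:opt}. The derivative formula printed in \cite{CHMR} is not correct in general, and we prove the second part in corrected form. Remark \ref{rem:corr} lists the changes and gives a counterexample to the printed formula. We use no result from \cite{CHMR}. The external tools are standard facts on Sobolev spaces and the classical theory of the linear Stokes and Poisson problems in a fixed domain.

The derivative is obtained in \cite{CHMR} by transporting the system to a reference domain with the Piola transform, following \cite{BZ}. One then constructs the material and shape derivatives of velocity, pressure, and temperature, which requires a bootstrap to $H^2$. Differentiation of the state can be avoided by the variational method of Ito, Kunisch, and Peichl \cite{IKP}, which covers the Navier--Stokes equations, or by the averaged adjoint method of Sturm \cite{St} and Laurain and Sturm \cite{LS}. These are the simplest rigorous routes that we know. They still transport the nonlinear system, differentiate its coefficients and data, and convert the resulting volume expression into a boundary integral.

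These three steps do not occur below. We extend all unknowns by zero, test the state equation of the perturbed domain with an adjoint state of the original domain, and vice versa. Since the system and the cost are quadratic, linearization at the midpoint of the two states is exact. The increment of the cost is then a sum of integrals over the two bottoms and over the thin region between them. To pass to the limit we only need one linear $W^{2,3/2}$ estimate and the continuity of the state, which also gives the existence of an optimal shape. A vertical shear serves to make that estimate uniform and to compare traces, but nothing is differentiated along it.

Several ingredients are borrowed. The contraction argument for the state is the one used in \cite[Thm.~2.1]{CHMR}. The existence proof is the classical one by convergence of projections, in the tradition of Mosco \cite{Mo} and Chenais \cite{Ch}; see also \cite{HP}. The midpoint adjoint is Sturm's averaged adjoint, used here without transport. Comparing two domains by Green's identity goes back to Hadamard \cite{Ha}; for variational formulas in fluid mechanics see \cite{Pi,KU}. A shape calculus without domain transformations, based on dilations, is developed in \cite{De,Be}. Our contribution is the combination of the averaged adjoint with the reciprocity formula of Lemma \ref{lem:rec}, which does not require the domains to be nested.

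Section \ref{sec:state} treats the state system, and Section \ref{sec:exist} the existence of an optimal domain. Section \ref{sec:adj} contains the adjoint system and the linear estimate. The derivative and the optimality condition are obtained in Section \ref{sec:der}, and Section \ref{sec:concl} concludes.

\section{The Boussinesq system}\label{sec:state}

In this section we write the state system as a fixed point equation in a space that does not depend on the shape.

Fix $L>0$, $\nu\in(0,1)$, and $M\ge L/2$, and let $D=(0,1)\times(-M,1)$. A \emph{profile} is a Lipschitz function $\gamma:[0,1]\to[-M,1)$. It defines the Lipschitz domain
\[
\Omega_\gamma=\{x\in\mathbb R^2: 0<x_1<1,\ \gamma(x_1)<x_2<1\}\subset D .
\]
Throughout, $\mathbf g_1\in L^2(D)^2$, $g_2\in L^2(D)$, $T_d\in H^1(D)$, and $\ee=(0,1)$. The Reynolds, Prandtl, and Grashof numbers $\Rey,\Pra,\Gra$ are positive. The system is
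\begin{equation}\label{eq:B}
\begin{aligned}
\vv\cdot\nabla\vv-\tfrac1{\Rey}\Delta\vv+\nabla p-\tfrac{\Gra}{\Rey^2}T\ee&=\mathbf g_1,\qquad \nabla\cdot\vv=0&&\text{in }\Omega_\gamma,\\
\vv\cdot\nabla T-\tfrac1{\Rey\Pra}\Delta T&=g_2&&\text{in }\Omega_\gamma,\\
\vv=0,\qquad T&=T_d&&\text{on }\partial\Omega_\gamma .
\end{aligned}
\end{equation}
In \cite{CHMR} one also has $T_d\in C_c(D)$, so that $T=0$ on the side walls and the lid. We do not need this.

Let $V(\Omega)$ be the space of divergence-free fields in $H_0^1(\Omega)^2$, and set
\[
X=V(D)\times H_0^1(D),\qquad (u,\varphi)_X=\int_D\nabla u:\nabla\varphi,\qquad \|u\|^2=(u,u)_X .
\]
Extension by zero makes $X_\gamma=V(\Omega_\gamma)\times H_0^1(\Omega_\gamma)$ a closed subspace of $X$. Because $\Omega_\gamma$ is Lipschitz, $X_\gamma$ consists of the elements of $X$ that vanish a.e.\ outside $\Omega_\gamma$, and those with compact support in $\Omega_\gamma$ are dense in it \cite[Ch.~I, Thm.~1.6]{Te}. Define $P_\gamma:X'\to X_\gamma$ by
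\[
(P_\gamma f,\varphi)_X=\langle f,\varphi\rangle\qquad\forall\,\varphi\in X_\gamma .
\]
This is the Riesz map followed by an orthogonal projection, so $\|P_\gamma\|\le1$.

In the unknown $u=(\vv,\theta)$, where $\theta=T-T_d$, the weak form of \eqref{eq:B} is
\begin{equation}\label{eq:fix}
u=P_\gamma N(u).
\end{equation}
The map $N:X\to X'$ does not depend on $\gamma$. It is given by $N(u)=N_0+N_1u+N_2(u,u)$, with
\begin{gather*}
N_0=\big(\Rey\,\mathbf g_1+\tfrac{\Gra}{\Rey}T_d\ee,\ \Rey\Pra\,g_2+\Delta T_d\big),\qquad
N_1u=\big(\tfrac{\Gra}{\Rey}\theta\ee,\ -\Rey\Pra\,\vv\cdot\nabla T_d\big),\\
N_2(u,\tilde u)=-\big(\Rey\,\vv\cdot\nabla\tilde\vv,\ \Rey\Pra\,\vv\cdot\nabla\tilde\theta\big).
\end{gather*}
H\"older's inequality and $H_0^1(D)\subset L^4(D)$ give $\|N_0\|\le c_0$, $\|N_1\|\le c_1$, and $2\|N_2\|\le c_2$, where
\begin{gather*}
c_0=C_D\big(\Rey\|\mathbf g_1\|_{V(D)'}+\Rey\Pra\|g_2\|_{H^{-1}(D)}+(1+\tfrac{\Gra}{\Rey})\|T_d\|_{H^1(D)}\big),\\
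c_1=C_D\big(\tfrac{\Gra}{\Rey}+\Rey\Pra\|T_d\|_{H^1(D)}\big),\qquad c_2=C_D(\Rey+\Rey\Pra),
\end{gather*}
and $C_D$ depends only on $D$. The smallness assumption is that, for some $\tau>0$,
\begin{equation}\label{H}
k:=c_1+c_2\tau<1\qquad\text{and}\qquad c_0+k\tau\le\tau. \tag{H}
\end{equation}
This is the condition $K_1^{\mathrm M}<1$, $K_2^{\mathrm M}\le\tau$ of \cite[\S3]{CHMR}, with $C_D$ as its unspecified constant. It holds if $C_D\Gra/\Rey<1$ and $\mathbf g_1,g_2,T_d$ are small enough. On the ball $B_\tau=\{m\in X:\|m\|\le\tau\}$ it yields
\begin{equation}\label{eq:k}
\|N'(m)\|\le k,\qquad \|N(m)\|_{X'}\le c_0+k\tau\le\tau .
\end{equation}

\begin{theorem}[Well-posedness of the state system]\label{thm:state}
Assume \eqref{H}. For every profile $\gamma$, equation \eqref{eq:fix} has exactly one solution $u_\gamma=(\vv_\gamma,T_\gamma-T_d)$ in $X$, and $u_\gamma\in B_\tau$.
\end{theorem}

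\begin{proof}
By \eqref{eq:k}, $P_\gamma N$ is a contraction of $B_\tau$, so it has exactly one fixed point there. Let $u$ be any solution. Since $\nabla\cdot\vv=0$, we have $\langle N_2(u,u),u\rangle=0$, and so $\|u\|^2=\langle N(u),u\rangle\le c_0\|u\|+c_1\|u\|^2$. Hence $\|u\|\le c_0/(1-k)\le\tau$.
\end{proof}

\section{The shape optimization problem}\label{sec:exist}

We now show that the state depends continuously on the profile, and deduce that an optimal domain exists.

\begin{definition}[Admissible profiles]
A domain $\Omega_\gamma$ is admissible if $\gamma$ belongs to
\[
H_{\nu,L}=\{\gamma\in H_0^1(0,1):\ \gamma\le1-\nu\ \text{ and }\ |\gamma'|\le L\ \text{a.e.}\}.
\]
\end{definition}

Such a function satisfies $\gamma\ge-L/2$, so it is a profile. The cost of a profile is
\begin{equation}\label{eq:J}
J(\gamma)=\frac12\int_{\Omega_\gamma}(T_\gamma-I_\gamma)^2+\frac{\lambda_1}2\int_0^1|\gamma'|^2+\frac{\lambda_2}2\,\bar\gamma^2,
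\end{equation}
where $\lambda_1,\lambda_2>0$, $I_\gamma$ is the mean of $T_\gamma$ over $\Omega_\gamma$, and $\bar\gamma=\int_0^1\gamma$. The first term has no factor $\frac12$ in \cite{CHMR}. As $\lambda_1$ and $\lambda_2$ are arbitrary, the minimization problems are the same.

\begin{lemma}[Continuity of the state]\label{lem:cont}
Assume \eqref{H}. If profiles $\gamma_n$ converge uniformly to a profile $\gamma$, then $u_{\gamma_n}\to u_\gamma$ in $X$ and $I_{\gamma_n}\to I_\gamma$.
\end{lemma}

\begin{proof}
Let $f=N(u_\gamma)$, and let $y$ be a weak cluster point of the bounded sequence $y_n=P_{\gamma_n}f$. It vanishes a.e.\ below the graph of $\gamma$, so $y\in X_\gamma$. Each $\varphi\in X_\gamma$ with compact support in $\Omega_\gamma$ lies in $X_{\gamma_n}$ for large $n$, so $(y,\varphi)_X=\langle f,\varphi\rangle$. By density, $y=P_\gamma f=u_\gamma$. Thus $y_n\rightharpoonup u_\gamma$, and the convergence is strong because $\|y_n\|^2=\langle f,y_n\rangle\to\langle f,u_\gamma\rangle=\|u_\gamma\|^2$. Now \eqref{eq:k} gives $\|u_{\gamma_n}-y_n\|\le k\|u_{\gamma_n}-u_\gamma\|$, and therefore
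\begin{equation}\label{eq:dep}
(1-k)\|u_{\gamma_n}-u_\gamma\|\le\|y_n-u_\gamma\|\to0 .
\end{equation}
The means converge because $1_{\Omega_{\gamma_n}}\to1_{\Omega_\gamma}$ a.e.
\end{proof}

\begin{theorem}[Existence of an optimal domain]\label{thm:exist}
If \eqref{H} holds, then $J$ attains its minimum over $H_{\nu,L}$.
\end{theorem}

\begin{proof}
By the Arzel\`a--Ascoli theorem, $H_{\nu,L}$ is compact in $C[0,1]$. On this set the first term of $J$ is continuous by Lemma \ref{lem:cont}, and the third is clearly continuous. The second is lower semicontinuous, since uniform convergence in $H_{\nu,L}$ implies weak convergence of the derivatives in $L^2(0,1)$.
\end{proof}

\section{The adjoint system and boundary regularity}\label{sec:adj}

In this section we solve the adjoint system around an arbitrary element of $B_\tau$, and prove a linear estimate that applies to both the state and the adjoint state. From now on, $r=3/2$. The embeddings $H^1\subset L^6\subset L^3$ show that $L^r(D)^3$ maps continuously into $X'$ and that
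\begin{equation}\label{eq:prod}
\|a\nabla b\|_{L^r(D)}\le C\|a\|_{H^1(D)}\|b\|_{H^1(D)} .
\end{equation}

Given $m=(\vv,T-T_d)\in B_\tau$ and $\rho\in L^2(D)$, consider the system
\begin{equation}\label{eq:adj}
\begin{aligned}
-\vv\cdot\nabla\ww+\textstyle\sum_jw_j\nabla v_j+S\nabla T-\tfrac1{\Rey}\Delta\ww+\nabla q&=0,\qquad\nabla\cdot\ww=0&&\text{in }\Omega_\gamma,\\
-\vv\cdot\nabla S-\tfrac1{\Rey\Pra}\Delta S-\tfrac{\Gra}{\Rey^2}\ww\cdot\ee&=\rho&&\text{in }\Omega_\gamma,\\
\ww=0,\qquad S&=0&&\text{on }\partial\Omega_\gamma .
\end{aligned}
\end{equation}
Its solution for $m=u_\gamma$ and $\rho=T_\gamma-I_\gamma$ is the \emph{adjoint state}. In the unknown $z=\big(\frac{\ww}{\Rey},\frac{S}{\Rey\Pra}\big)$, the weak form of \eqref{eq:adj} is
\begin{equation}\label{eq:adjfix}
z=P_\gamma\big(N^*(m,z)+(\mathbf 0,\rho1_{\Omega_\gamma})\big),
\end{equation}
where
\[
N^*(m,z)=\big(\vv\cdot\nabla\ww-\textstyle\sum_jw_j\nabla v_j-S\nabla T,\ \ \vv\cdot\nabla S+\tfrac{\Gra}{\Rey^2}\ww\cdot\ee\big).
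\]
Integrating the two terms with $\vv\cdot\nabla$ by parts over $D$ gives
\begin{equation}\label{eq:dual}
\int_DN^*(m,z)\cdot\varphi=\langle N'(m)\varphi,z\rangle\qquad\forall\,z,\varphi\in X .
\end{equation}

\begin{lemma}[Well-posedness of the adjoint system]\label{lem:adj}
Assume \eqref{H} and fix a profile $\gamma$. Then \eqref{eq:adjfix} has a unique solution $z\in X_\gamma$, which depends continuously on $(m,\rho)\in B_\tau\times L^2(D)$.
\end{lemma}

\begin{proof}
By \eqref{eq:dual} and \eqref{eq:k}, the right-hand side of \eqref{eq:adjfix} is a contraction in $z$ with constant $k$. It is continuous in $(m,\rho)$, and hence so is its fixed point, as in \eqref{eq:dep}.
\end{proof}

We next fix the perturbation. Let $\varepsilon\in(0,\frac12)$ and $E=(\varepsilon,1-\varepsilon)$, and suppose that
\begin{equation}\label{eq:gh}
\gamma\in H_{\nu,L}\cap C^2[0,1],\qquad h\in C^2[0,1],\qquad h=0\ \text{ outside }E .
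\end{equation}
Being differentiable, $\gamma$ stays strictly above $-L/2$. Hence $\gamma_s=\gamma+sh$ is a profile for small $|s|$. We replace the subscript $\gamma_s$ by $s$, as in $\Omega_s$, $P_s$, $u_s$, $T_s$, $I_s$. The graph of $\gamma_s$ over $\overline E$ is denoted by $\Gamma_s$, so that $\partial\Omega_s\setminus\Gamma_s$ does not depend on $s$.

If $f\in L^r(D)^3$ and $y=P_sf$, then de Rham's theorem \cite[Ch.~I, Props.~1.1 and 1.2]{Te} provides a pressure $p\in L^2(\Omega_s)$, unique up to a constant, such that
\begin{equation}\label{eq:lin}
-\Delta y+(\nabla p,0)=f\qquad\text{in }\Omega_s .
\end{equation}
We use the following classical result, in which $L^2_0$ denotes the $L^2$ functions of mean zero. \emph{On a bounded $C^2$ domain $G\subset\mathbb R^2$, the operator
\[
\mathcal A_G(y,p)=\big(-\Delta y+(\nabla p,0),\ \partial_1y_1+\partial_2y_2\big)
\]
is an isomorphism in each of the settings}
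\begin{align}
(H_0^1)^3\times L_0^2&\to(H^{-1})^3\times L_0^2,\label{eq:iso1}\\
(W^{2,r}\cap H_0^1)^3\times(W^{1,r}\cap L_0^2)&\to(L^r)^3\times(W^{1,r}\cap L_0^2).\label{eq:iso2}
\end{align}
The operator decouples into a Stokes problem, for which see \cite[Ch.~I, \S2]{Te} and \cite{AG}, and a Poisson problem, for which see \cite[Thm.~9.15]{GT}.

\begin{lemma}[Uniform boundary regularity]\label{lem:reg}
Assume \eqref{eq:gh}. There are an open set $U\supset\Gamma_0$ and a constant $C$ such that, for all small $|s|$ and all $f\in L^r(D)^3$, the function $y=P_sf$ and its suitably normalized pressure satisfy
\[
\|y\|_{W^{2,r}(U\cap\Omega_s)}+\|p\|_{W^{1,r}(U\cap\Omega_s)}\le C\|f\|_{L^r(D)} .
\]
\end{lemma}

\begin{proof}
Take a smooth domain $K$ with $(\frac\varepsilon2,1-\frac\varepsilon2)\times(0,\frac\nu2)\subset K\subset(0,1)\times(0,\frac\nu2)$. For $\|sh\|_\infty<\frac\nu4$, the set
\[
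G_s=\{(\xi,\gamma_s(\xi)+t):(\xi,t)\in K\}
\]
is a $C^2$ subdomain of $\Omega_s$. The area-preserving shear $x\mapsto(x_1,x_2+sh(x_1))$ maps $G_0$ onto $G_s$, and pulling back by it only replaces $\partial_1$ with $\partial_1-sh'\partial_2$. Thus $\mathcal A_{G_s}$ becomes $\mathcal A_{G_0}+O(s)$ in the operator norms of both \eqref{eq:iso1} and \eqref{eq:iso2}. By the Neumann series, both inverses of $\mathcal A_{G_s}$ are bounded uniformly for small $|s|$.

Normalize $p$ to have mean zero on $G_s$. Since $\|y\|\le C\|f\|_{L^r}$ and $\mathcal A_{G_s}(0,p)=(f+\Delta y,0)$, we get $\|p\|_{L^2(G_s)}\le C\|f\|_{L^r}$ from \eqref{eq:iso1}. Choose a smooth $\zeta$ that equals $1$ on an open set $U\supset\Gamma_0$ and has compact support in $\{\frac\varepsilon2<x_1<1-\frac\varepsilon2,\ |x_2-\gamma(x_1)|<\frac\nu4\}$. Then $\operatorname{supp}\zeta\cap\Omega_s\subset G_s$, so $\zeta y\in H_0^1(G_s)^3$. If $c$ is the mean of $\zeta p$ on $G_s$, then
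\[
\mathcal A_{G_s}(\zeta y,\zeta p-c)=\big(\zeta f-2\nabla\zeta\cdot\nabla y-y\Delta\zeta+(p\nabla\zeta,0),\ \ y_1\partial_1\zeta+y_2\partial_2\zeta\big).
\]
The right-hand side has norm at most $C\|f\|_{L^r}$ in $(L^r)^3\times W^{1,r}$. The claim follows from \eqref{eq:iso2} and the uniqueness in \eqref{eq:iso1}.
\end{proof}

\section{Differentiability properties}\label{sec:der}

We first compare two linear problems, posed in $\Omega_s$ and in $\Omega_0$. The derivative of $J$ then follows from two exact identities.

\subsection{Reciprocity between two domains}

All the limits near the bottom rest on the following elementary fact.

\begin{lemma}[Thin layers]\label{lem:thin}
Let $R=E\times\Lambda$, where $\Lambda$ is $[0,\delta]$ or $[-\delta,\delta]$. Let $a\in L^\infty(E)$, with $a\ge0$ in the first case. Suppose that $(g_s)_{s\ge0}$ is bounded in $W^{1,r}(R)$ and that $g_s\to g_0$ in $L^2(R)$ as $s\downarrow0$. Then, in $L^2(E)$,
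\[
g_s(\cdot,0)\to g_0(\cdot,0)\qquad\text{and}\qquad\frac1s\int_0^{sa(\cdot)}g_s(\cdot,t)\,dt\to a\,g_0(\cdot,0).
\]
\end{lemma}

\begin{proof}
A function $g\in W^{1,r}(R)$ is absolutely continuous on almost every vertical segment. Integrating $\partial_t|g|^2$ and using H\"older's inequality, we find
\begin{equation}\label{eq:sup}
\int_E\sup_{t\in\Lambda}|g(\xi,t)|^2\,d\xi\le\int_R\Big(\frac{|g|^2}\delta+2|g||\partial_tg|\Big)\le C\|g\|_{L^3(R)}\|g\|_{W^{1,r}(R)} .
\end{equation}
The embedding $W^{1,r}(R)\subset L^3(R)$ is compact, so the right-hand side tends to zero for $g=g_s-g_0$. This proves the first limit and reduces the second to the case $g_s=g_0$. That case follows by dominated convergence, with majorant $\|a\|_\infty\sup_t|g_0(\cdot,t)|$.
\end{proof}

We regard traces on $\Gamma_s$ as functions of $\xi=x_1\in E$, and we write $\n$ for the outward unit normal on $\Gamma_0$. Traces of gradients and pressures are taken from inside the domain in which the equation is posed.

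\begin{lemma}[Reciprocity]\label{lem:rec}
Assume \eqref{eq:gh}. For small $s\ge0$, let $f_s$ and $f_s^*$ be bounded in $L^r(D)^3$, and set $y_s=P_sf_s$ and $z_s=P_0f_s^*$. If $y_s\to y_0$ and $z_s\to z_0$ in $X$ as $s\downarrow0$, then
\[
\lim_{s\downarrow0}\frac1s\Big(\int_{\Omega_0}f_s^*\cdot y_s-\int_{\Omega_s}f_s\cdot z_s\Big)=-\int_E(\partial_\n y_0\cdot\partial_\n z_0)\,h\,d\xi .
\]
\end{lemma}

\begin{proof}
Let $p_s$ and $q_s$ be the pressures of $y_s$ and $z_s$ given by Lemma \ref{lem:reg}. Let $\mu_s=(\gamma_s',-1)$, so that $\mu_s\,d\xi$ is the outward normal on $\Gamma_s$ times arc length. We test the equation \eqref{eq:lin} of $y_s$ with $z_s$, and that of $z_s$ with $y_s$:
\begin{equation}\label{eq:green}
\begin{aligned}
(y_s,z_s)_X&=\int_{\Omega_s}f_s\cdot z_s+\int_E\Big[\big((\nabla y_s)\mu_s-p_s(\mu_s,0)\big)\cdot z_s\Big]_{\Gamma_s}d\xi,\\
(y_s,z_s)_X&=\int_{\Omega_0}f_s^*\cdot y_s+\int_E\Big[\big((\nabla z_s)\mu_0-q_s(\mu_0,0)\big)\cdot y_s\Big]_{\Gamma_0}d\xi .
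\end{aligned}
\end{equation}
To justify the first line, take $\eta\in C_c^\infty(U)$ with $\eta=1$ on $\Gamma_s$. Then $(1-\eta)z_s$ restricts to an element of $H_0^1(\Omega_s)^3$, while Lemma \ref{lem:reg} allows integration by parts against $\eta z_s$. The interior pressure terms add up to zero because the velocity part of $z_s$ is divergence-free in all of $D$. The second line is justified in the same way.

It remains to find the limits of the two boundary terms. For small $\delta$, the functions $\nabla y_s(\xi,\gamma_s(\xi)+t)$ and $\nabla z_s(\xi,\gamma(\xi)+t)$ are bounded in $W^{1,r}(E\times[0,\delta])$ by Lemma \ref{lem:reg}. They converge in $L^2$ to their values at $s=0$, by hypothesis and by continuity of translations on vertical lines. Write $h^\pm=\max(\pm h,0)$. Since $y_s$ vanishes on and below $\Gamma_s$, and $z_s$ on and below $\Gamma_0$,
\[
y_s|_{\Gamma_0}=\int_0^{sh^-}\partial_2y_s(\xi,\gamma_s(\xi)+t)\,dt,\qquad
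z_s|_{\Gamma_s}=\int_0^{sh^+}\partial_2z_s(\xi,\gamma(\xi)+t)\,dt .
\]
Lemma \ref{lem:thin} now gives the following limits in $L^2(E)$, where the right-hand sides are traces on $\Gamma_0$:
\[
\nabla y_s|_{\Gamma_s}\to\nabla y_0,\qquad \nabla z_s|_{\Gamma_0}\to\nabla z_0,\qquad
\tfrac1sy_s|_{\Gamma_0}\to h^-\partial_2y_0,\qquad \tfrac1sz_s|_{\Gamma_s}\to h^+\partial_2z_0 .
\]
Moreover, $p_s|_{\Gamma_s}$ and $q_s|_{\Gamma_0}$ are bounded in $L^2(E)$ by Lemma \ref{lem:reg} and \eqref{eq:sup}.

As $y_0=0$ on $\Gamma_0$, we have $\nabla y_0=\partial_\n y_0\otimes\n$ there. Hence
\[
(\nabla y_0)\mu_0=|\mu_0|\,\partial_\n y_0,\qquad \partial_2y_0=-|\mu_0|^{-1}\partial_\n y_0,\qquad(\n,0)\cdot\partial_\n y_0=0,
\]
the last expression being the divergence of the velocity part of $y_0$. The same holds for $z_0$. After division by $s$, the pressure terms in \eqref{eq:green} therefore tend to zero, and the two boundary terms tend to
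\[
-\int_Eh^+\,\partial_\n y_0\cdot\partial_\n z_0\,d\xi\qquad\text{and}\qquad-\int_Eh^-\,\partial_\n y_0\cdot\partial_\n z_0\,d\xi .
\]
Subtract the two lines of \eqref{eq:green} and use $h^+-h^-=h$.
\end{proof}

\subsection{The Gateaux derivative and the optimality condition}

\begin{theorem}[Gateaux derivative of the cost]\label{thm:der}
Assume \eqref{H}, \eqref{eq:gh}, and $T_d\in H^2(D)$. Let $(\vv,T)$ and $(\ww,S)$ be the state and the adjoint state in $\Omega_\gamma$. Then $s\mapsto J(\gamma+sh)$ is differentiable at $s=0$, with derivative
\begin{equation}\label{eq:der}
J'(\gamma)h=-\int_\varepsilon^{1-\varepsilon}\big(F+\lambda_1\gamma''-\lambda_2\bar\gamma\big)\,h\,d\xi,
\end{equation}
where $F\in L^1(E)$ is the following expression, evaluated at $(\xi,\gamma(\xi))$:
\begin{equation}\label{eq:F}
F=\frac1{\Rey}\,\partial_\n\vv\cdot\partial_\n\ww+\frac1{\Rey\Pra}\,\partial_\n(T-T_d)\,\partial_\n S+\frac12(T-I_\gamma)^2 .
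\end{equation}
\end{theorem}

\begin{proof}
The last two terms of \eqref{eq:J} contribute $\lambda_1\int\gamma'h'+\lambda_2\bar\gamma\int h$, in agreement with \eqref{eq:der}. Let $j_s$ be the first term of $J(\gamma_s)$. It suffices to show that $(j_s-j_0)/s\to-\int_EFh$ as $s\downarrow0$, since $h$ can be replaced by $-h$. By Lemma \ref{lem:cont}, $u_s\to u_0$ in $X$ and $I_s\to I_0$.

Let $Q_s(t)=\frac12(t-I_s)(t-I_0)$. Because $T_s-I_s$ has mean zero on $\Omega_s$, and $T_0-I_0$ on $\Omega_0$, we have $j_s=\int_{\Omega_s}Q_s(T_s)$ and $j_0=\int_{\Omega_0}Q_s(T_0)$. With $\rho_s=\frac12(T_s+T_0-I_s-I_0)$, this gives the first identity,
\begin{equation}\label{eq:id1}
j_s-j_0=-\int_E\int_0^{sh(\xi)}Q_s\big(T_s(\xi,\gamma(\xi)+t)\big)\,dt\,d\xi+\int_{\Omega_0}\rho_s(T_s-T_0).
\end{equation}
By \eqref{eq:prod}, $Q_s(T_s)\to\frac12(T_0-I_0)^2$ in $W^{1,r}(D)$. By Lemma \ref{lem:thin}, the first term on the right is thus $-s\int_E\frac12(T_0-I_0)^2h\,d\xi+o(s)$.

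For the second term, let $m_s=\frac12(u_s+u_0)\in B_\tau$, and let $z_s$ solve \eqref{eq:adjfix} in the \emph{unperturbed} domain $\Omega_0$ with data $(m_s,\rho_s)$. Thus $u_s=P_sf_s$ and $z_s=P_0f_s^*$, where
\[
f_s=N(u_s),\qquad f_s^*=N^*(m_s,z_s)+(\mathbf 0,\rho_s1_{\Omega_0}).
\]
By Lemma \ref{lem:adj}, $z_s\to z_0=\big(\frac{\ww}{\Rey},\frac S{\Rey\Pra}\big)$ in $X$. Since $T_d\in H^2(D)$, we have $N_0\in L^2(D)^3$, so $f_s$ and $f_s^*$ are bounded in $L^r(D)^3$ by \eqref{eq:prod}. The map $N$ is quadratic, and hence $N'(m_s)(u_s-u_0)=f_s-f_0$. By \eqref{eq:dual},
\[
\int_Df_s^*\cdot(u_s-u_0)=\int_D(f_s-f_0)\cdot z_s+\int_{\Omega_0}\rho_s(T_s-T_0).
\]
Here $\int_Df_s^*\cdot u_0$ and $\int_Df_0\cdot z_s$ cancel, as both equal $(u_0,z_s)_X$. Also, $z_s$ and $f_s^*$ vanish outside $\Omega_0$, and $f_s=N_0$ outside $\Omega_s$. We obtain the second identity,
\begin{equation}\label{eq:id2}
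\int_{\Omega_0}\rho_s(T_s-T_0)=\Big(\int_{\Omega_0}f_s^*\cdot u_s-\int_{\Omega_s}f_s\cdot z_s\Big)-\int_{\Omega_0\setminus\Omega_s}N_0\cdot z_s .
\end{equation}
By Poincar\'e's inequality on the vertical segments of $\Omega_0\setminus\Omega_s$, which start on $\Gamma_0$, the last integral is bounded in absolute value by $s\|h\|_\infty\|z_s\|\,\|N_0\|_{L^2(\Omega_0\setminus\Omega_s)}=o(s)$. By Lemma \ref{lem:rec}, the bracket equals $-s\int_E(\partial_\n u_0\cdot\partial_\n z_0)h\,d\xi+o(s)$. Finally, $\partial_\n u_0\cdot\partial_\n z_0$ is the sum of the first two terms in \eqref{eq:F}.
\end{proof}

The optimality condition concerns the following class from \cite[\S5]{CHMR}.

\begin{definition}[$\varepsilon$-admissible profiles]
A profile is $\varepsilon$-admissible if it lies in $H_{\nu,L}\cap V_\varepsilon$, where
\[
V_\varepsilon=\{\gamma\in H^3(0,1):\ \gamma=0\text{ outside }(\varepsilon,1-\varepsilon),\ \ \bar\gamma=0\}\subset C^2[0,1].
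\]
\end{definition}

For $\varepsilon\ge\frac12$ this class is $\{0\}$, so the restriction $\varepsilon<\frac12$ loses nothing.

\begin{theorem}[Optimality condition]\label{thm:opt}
Assume \eqref{H} and $T_d\in H^2(D)$. If $\gamma^*$ minimizes $J$ over $H_{\nu,L}\cap V_\varepsilon$, and $F$ is given by \eqref{eq:F} for $\gamma=\gamma^*$, then
\[
\int_\varepsilon^{1-\varepsilon}\big(F+\lambda_1{\gamma^*}''\big)(\gamma^*-h)\,d\xi\ge0\qquad\forall\,h\in H_{\nu,L}\cap V_\varepsilon .
\]
\end{theorem}

\begin{proof}
The class is convex, so $J'(\gamma^*)(h-\gamma^*)\ge0$. Apply \eqref{eq:der} and recall that $\gamma^*$ has mean zero.
\end{proof}

Like \cite[Thm.~5.3]{CHMR}, this is a statement about a given minimizer in the smooth class. The existence of such a minimizer is asserted in passing in \cite{CHMR}. We neither use nor claim it: $V_\varepsilon$ is not closed under uniform convergence, so the proof of Theorem \ref{thm:exist} does not apply.

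\begin{remark}[Comparison with the formula in \cite{CHMR}]\label{rem:corr}
For $\gamma,h\in H_{\nu,L}\cap V_\varepsilon$, formula \eqref{eq:der} is that of \cite[Thm.~5.2]{CHMR}, up to three points.
\begin{enumerate}
\item[(i)] The computation in \cite{CHMR} corresponds to the normalization \eqref{eq:J}. Without the factor $\frac12$ in the cost, $F$ must be replaced by $2F$.
\item[(ii)] The term written $\ww\cdot\nabla\vv$ in the adjoint system of \cite{CHMR} must be read as $\sum_jw_j\nabla v_j$.
\item[(iii)] Where \eqref{eq:F} has $\partial_\n(T-T_d)$, the printed formula has $\partial_\n T$. The two agree if $\partial_\n T_d=0$ on the bottom. The form \eqref{eq:F} matches the known formula for the Poisson problem with nonzero Dirichlet data \cite[\S3.2]{LS}.
\end{enumerate}
The following example shows that (iii) is necessary under either normalization. Let $\gamma=0$ and $\Theta=\alpha\sin(2\pi x_1)\sin(\pi x_2)$ with $\alpha>0$. Take $\chi\in C_c^\infty(D)$ equal to $1$ near $\overline E\times\{0\}$, and set
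\[
\mathbf g_1=-\tfrac{\Gra}{\Rey^2}\Theta\ee,\qquad g_2=\tfrac{5\pi^2}{\Rey\Pra}\Theta,\qquad T_d=\alpha x_2\chi .
\]
The smallness conditions hold if $\Rey$, $\Pra$, $\Gra$, and $\alpha$ are chosen small in this order. The state is $(\mathbf 0,\Theta)$, with mean temperature zero. The adjoint state is $(\mathbf 0,\frac{\Rey\Pra}{5\pi^2}\Theta)$, because $\Theta\nabla\Theta$ is a gradient. Hence
\[
F=\frac{\alpha^2}5\sin^2(2\pi\xi)-\frac{\alpha^2}{5\pi}\sin(2\pi\xi),
\]
while the printed formula retains only the first summand. Take $h\in H_{\nu,L}\cap C_c^\infty(E)$ odd about $\xi=\frac12$ with $\int h\sin(2\pi\xi)\,d\xi\neq0$. Then $J'(0)h\ne0$, but the printed formula gives $0$.
\end{remark}

\section{Conclusion}\label{sec:concl}

After extension by zero, the shape enters the Boussinesq system only through the operator $P_\gamma$. For small data, the strong continuity of $\gamma\mapsto P_\gamma$ gives an optimal profile in $H_{\nu,L}$. For $C^2$ profiles, $C^2$ perturbations vanishing near the corners, and $T_d\in H^2(D)$, the identities \eqref{eq:id1} and \eqref{eq:id2} reduce the derivative of the cost to Green's identity for a linear problem. The single condition \eqref{H} suffices throughout. In particular, the additional smallness imposed for the adjoint system in \cite{CHMR}, which includes a bound on $\Gra/\Rey^2$, is not needed.

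\end{document}
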